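# A Stirling Formula for the Information Resolution of Nondegenerate Algebraic Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical $\sigma$-fields describe how finely a point is located by comparisons with samples whose positions are known. We determine how finely $n$ iid samples locate one another when only the comparisons among them are recorded. The samples have a continuous positive density on a compact domain in $\mathbb R^d$, and every $k$ of them are compared by a semialgebraic rule satisfying three nondegeneracy conditions. We prove that the observed comparisons have probability $n^{-(k-1)dn}e^{-cn+o(n)}$ for a constant $c$, with the $o(n)$ term controlled in $L^1$. The entropies of the individual comparisons, each given all the others, sum to $(d+o(1))n$ for every such rule and density. We also find the limiting mean square error for locating a sample when a vanishing fraction of the other positions is revealed. The constants come from an inference problem on a Poisson tree, whose boundary conditions we remove using an identity that expresses scale invariance.

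We apply these results, in every dimension $d\ge2$, to random geometric graphs of fixed radius, random order types, and ordinal distance data.

## 1 Introduction

Stirling's formula can be read as a law of large numbers for information. When $n$ iid real numbers with a continuous law are compared in pairs, the outcomes confine the sample to a set of probability $1/n!$. The comparisons therefore carry $n\log n-n+o(n)$ nats.

Raban [Rab25] measured what comparisons with a sample reveal by the empirical $\sigma$-field $\mathcal F_n=\sigma(A_{X_1},\dots,A_{X_n})$, where $A_x$ is a set attached to $x$, and studied how fast $\mathbb E[f\mid\mathcal F_n]$ approaches $f$. This is the resolution available to an observer who knows where the samples are. Often the comparisons are the only data: a network records which nodes are close, and a survey records which of two items is more like a third. How finely does a sample resolve itself?

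The aim of this paper is to answer this question with exact constants. Two examples show what is involved.

**Example 1.1.** Sample uniformly from the unit square, and let $A_x$ be the disk of radius $1/4$ about $x$. The comparisons form a random geometric graph. If the other points are held fixed, a point can move a distance of order $1/n$ without changing the graph. This suggests that the graph has probability about $n^{-2n}$. However, the points can also move together. To find the exponential correction, we must compute the volume of a random set in $2n$ dimensions.

**Example 1.2.** Erase one comparison between real numbers. It can be deduced from the others unless the two numbers are adjacent in the ranking, in which case it is a fair coin. These conditional entropies sum to $(n-1)\log2$. We will see that this example is atypical: for the rules studied here, the answer is one nat per coordinate.

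In general, let $S\subset\mathbb R^d$ be the closure of a bounded open set, with interior $S^\circ$ and Lebesgue-null boundary. Let $X_1,X_2,\dots$ be iid with law $\mu$ on $S$, whose density $\rho$ is continuous and positive on $S$. A *rule* of arity $k\ge2$ is a map $\chi$ from $(\mathbb R^d)^k$ to a finite set $\Sigma$ whose level sets are semialgebraic, and such that permuting the arguments permutes the level sets. Semialgebraic families $A_x$ give the rules $\chi(x,y)=(\mathbf 1_{A_y}(x),\mathbf 1_{A_x}(y))$.

For each $k$-element set $e\subset\{1,\dots,n\}$, called a *tuple*, put $X_e=(X_i)_{i\in e}$ and $Y_e=\chi(X_e)$. The *table* $G_n=(Y_e)_e$ generates a finite $\sigma$-field on $S^n$. Let $P_n$ be the $\mu^{\otimes n}$-measure of the atom containing the sample, so that the entropy of the table is $H(G_n)=\mathbb E[-\log P_n]$. Under the nondegeneracy conditions of Definition 2.1, we prove
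$$\frac{-\log P_n-(k-1)d\,n\log n}{n}\xrightarrow{L^1}c,\qquad \frac1n\sum_eH(Y_e\mid Y_{-e})\to d,$$
where $Y_{-e}$ is the table with the entry $e$ erased. For $k=2$, the conditions exclude rules with finitely many boundary directions, such as the orthants of [Rab25].

The *number* of possible tables has been studied extensively through Warren's bound on sign patterns [War68]. See [GP86] for order types, [MM14] for disk graphs and [Sau21] for algebraically defined graphs. For random tables, Vippathalla, Coon and Badiu [VCB26] proved $H(G_n)\sim dn\log n$ for geometric graphs on the torus with radius at most $1/4$. Their upper and lower bounds differ by a term of order $n$. Devillers, Duchon, Glisse and Goaoc [DDGG18] showed that about $4n\log_2n$ coordinate bits determine the order type of random points in a square. Error bounds for recovering positions from comparisons appear in [AC17, EJ19, DDHM24]. To our knowledge, the existence of the linear term was not known for any of the models in Section 4.

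Our second limit concerns the erasure entropy of [VW08]. It is an analogue of Amari's universal learning curve [Ama93], in which the number of unknown parameters is fixed.

We pass to a local limit, in the spirit of [AS04]. We then follow the strategy of [ACGP21] for block models: add side information, bound the posterior between two boundary conditions on a tree, and integrate over the strength of the side information. The main difficulty in this strategy is showing that the boundary conditions agree; for two-community block models this was settled in [YP24]. Our argument for this step is different. We find a sum of two measures of uncertainty which equals $d$ under both boundary conditions. Extra information cannot increase either term, so it changes neither.

**Outline.**

- In Section 2, we prove this identity and deduce the limiting error for locating a sample from the table and blurred positions.
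- In Section 3, we remove the blurred positions. This gives the two limits above and the limiting error when a small fraction of the positions is known.
- In Section 4, we apply the theorems to geometric graphs, order types and ordinal data.

Logarithms are natural. We write $h_2$ for binary entropy, $h$ for differential entropy, $I$ for mutual information and $\mathcal H^j$ for Hausdorff measure. Constants $C$ never depend on $n$. Throughout, $N=n^{k-1}$.

## 2 Local convergence of resolution

### 2.1 Admissible rules

The *wall* $W\subset\mathbb R^{kd}$ is the set of discontinuities of $\chi$. It is closed and lies in the zero set of a nonzero polynomial. It therefore has finite $\mathcal H^{kd-1}$-measure on bounded sets, and the bound on volumes of tubes in [Won93] gives
$$\mathbb P(\operatorname{dist}(X_e,W)\le r)\le Cr\qquad(r>0).\tag{1}$$

Call $w\in W$ *regular* if $W$ is a $C^2$ hypersurface near $w$, the rule takes different values on its two sides, and every block of the unit normal $a(w)=(a_1,\dots,a_k)\in(\mathbb R^d)^k$ is nonzero. We fix a semialgebraic choice of the sign of $a$; nothing depends on it. For $x\in S$, let
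$$W_x=\{y\in(S^\circ)^{k-1}:(x,y)\text{ is a regular point of }W\}.$$

**Definition 2.1.** The rule is *admissible* on $S$ if the following hold.

- **(A1)** $\mathcal H^{kd-1}$-almost every point of $W\cap S^k$ is regular.
- **(A2)** For every $x\in S$, the vectors $a_1(x,y)$ with $y\in W_x$ span $\mathbb R^d$. For all distinct $x,x'\in S$, there is $y\in(S^\circ)^{k-1}$ with $(x,y),(x',y)\notin W$ and $\chi(x,y)\ne\chi(x',y)$.
- **(A3)** If $k=2$, then for almost every $x\in S$ and every line $L$ through $0$, the set $\{y\in W_x:a_1(x,y)\in L\}$ is $\mathcal H^{d-1}$-null.

Informally, comparisons depend on all $k$ points, they distinguish points and directions, and for $k=2$ their normal directions vary continuously. We assume admissibility throughout Sections 2 and 3.

Define a measure on $W_x$ by
$$\Lambda_x(dy)=\frac{\rho(y_2)\cdots\rho(y_k)}{(k-1)!\,|(a_2,\dots,a_k)|}\,\mathcal H^{(k-1)d-1}(dy).$$
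By the coarea formula, $\Lambda(dw):=\mu(dx)\Lambda_x(dy)$ equals $\rho^{\otimes k}\mathcal H^{kd-1}/(k-1)!$ on the regular points of $(S^\circ)^k$. Thus $\Lambda$ is finite and **invariant under permutations of the $k$ blocks**. At regular points, projection onto any $k-1$ blocks is a submersion. In particular, regular points with a block in $\partial S$ form a null set.

It will be useful to *retain* each tuple independently with probability $p\in(0,1]$. We write $G_n^p$ for the retained entries, and always condition on which tuples are retained. Constants may depend on $p$. The following lemma gives the resolution when the other positions are known.

**Lemma 2.2.** Let $X'$ be an independent draw from the conditional law of $X_{m+1}$ given $X_1,\dots,X_m$ and $G^p_{m+1}$. For every $q\ge1$,
$$\mathbb E|X_{m+1}-X'|^q\le C_q\,(m+1)^{-(k-1)q}.$$

The proof is in Appendix A. By Jensen's inequality, the same bound holds with the conditional mean in place of $X'$.

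We now blur the positions at this scale. For $t>0$, let $u_i$ be iid $\mathcal N(0,t^{-1}I_d)$ variables, independent of everything else, and put
$$Z_i=X_i-u_i/N,\qquad V_n(t)=\mathbb E\,\big|u_1-\mathbb E[u_1\mid G_n^p,Z]\big|^2 .$$
So $V_n(t)/N^2$ is the mean square error for estimating $X_1$ from the table and $Z=(Z_i)_{i\le n}$.

### 2.2 Resolution on a Poisson tree

If $Z_e=w+s\,a(w)/N$ with $w$ regular, then to first order $Y_e$ reports the sign of $s+a(w)\cdot u_e$. This motivates the following model.

Build a random hypertree $T$ whose root $o$ has a label drawn from $\mu$. The child edges of a vertex $v_1$ with label $x$ form a Poisson process of pairs $(y,s)$ with intensity $p\,\Lambda_x(dy)\,ds$ on $W_x\times\mathbb R$. Such an edge $e$ consists of $v_1$ and new vertices $v_2,\dots,v_k$ labeled by $y$, and it has marks $w_e=(x,y)$ and $s_e=s$. Give the vertices independent $\mathcal N(0,t^{-1}I_d)$ displacements $u_v$, and set
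$$\ell_e=\sum_{i=1}^ka_i(w_e)\cdot u_{v_i},\qquad Y_e=\operatorname{sign}(s_e+\ell_e).$$

There are two natural boundary conditions at depth $R$:

- $\mathcal G_R^-$ is generated by $T$ and the $Y_e$ for edges within depth $R$.
- $\mathcal G_R^+$ is generated by $T$, all the $Y_e$, and the $u_v$ at depth at least $R$.

The first family increases, the second decreases, and $\mathcal G_R^-\subset\mathcal G_{R'}^+$ for all $R,R'$. Let $\pi_R^\pm$ be the conditional law of $u_o$ given $\mathcal G_R^\pm$, and let $V_R^\pm$ be the mean square error of its mean. By martingale convergence, $\pi_R^\pm\to\pi^\pm$ weakly a.s. and $V_R^\pm\to V^\pm$.

We need one more measure of uncertainty. Given $w$, take $k$ independent trees with root labels $w_1,\dots,w_k$ and root displacements $u^{(1)},\dots,u^{(k)}$. Let $F^\pm$ be the distribution function of $\ell=\sum_ia_i(w)\cdot u^{(i)}$ under the product of their posteriors $\pi^\pm$. Define
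$$\mathcal E^\pm=\int\Lambda(dw)\;\mathbb E\int_{\mathbb R}h_2(F^\pm(z))\,dz .$$
This is the entropy of one additional comparison, integrated over the position of its wall.

**Theorem 2.3 (Balance identity).** For every $t>0$ and either boundary condition,
$$t\,V^\pm+\frac pk\,\mathcal E^\pm=d.\tag{2}$$
Consequently $V^+=V^-$ and $\mathcal E^+=\mathcal E^-$.

We denote the common values by $V(t)$ and $\mathcal E(t)$. Thus $V_R^+\uparrow V(t)$ and $V_R^-\downarrow V(t)$.

*Proof.* We integrate the posterior by parts against a dilation, as in the classical virial identity, and then recognize the resulting wall terms as entropies.

**Step 1 (The posteriors have densities).** Given $T$ and all displacements except $u_o$, the root edges define a locally finite hyperplane arrangement. Indeed, $\Lambda_x$ is finite for $\mu$-a.e. $x$, and the offsets of the hyperplanes form a stationary Poisson process. Hence $\pi_1^+$ is a Gaussian law restricted to a cell. The conditional law of $u_o$ given any smaller $\sigma$-field is a mixture of such laws, so it has a density. In particular, $F^\pm$ is continuous.

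**Step 2 (Integrate by parts).** Fix a sign, $R\ge2$ and $K<\infty$. Discard the root edges with $|s_e|>K$ and the subtrees below them, leaving finitely many root edges. Given the data in their own subtrees, the children have independent displacements, each with its posterior $\pi^\pm_{R-1}$. So $\sum_{i\ge2}a_i\cdot u_{v_i}$ has a conditional density $g_e$, and the posterior density of $u_o$ is
$$q(u)\propto e^{-t|u|^2/2}\prod_eL_e(u),\qquad \nabla L_e(u)=Y_e\,g_e(-s_e-a_1\cdot u)\,a_1.$$
Here $L_e(u)$ is the conditional probability of the observed sign when $u_o=u$.

Let $\bar u$ be the mean of $q$, and let $q_{-e}$ be the posterior density without $Y_e$. The $L_e$ are bounded and absolutely continuous along lines, so $\int\operatorname{div}((u-\bar u)q)\,du=0$. This reads
$$d=t\int|u-\bar u|^2q\,du+\sum_eJ_e,\qquad J_e=-\frac{\int(u-\bar u)\cdot\nabla L_e\;q_{-e}\,du}{\int L_e\,q_{-e}\,du}.\tag{3}$$

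**Step 3 (Average over one edge).** Condition on all the data except $Y_e$. Let $F$ and $f$ be the conditional distribution function and density of $\ell=\ell_e$, and write $\alpha=a_1\cdot u_o$ and $z=-s_e$. The denominator of $J_e$ is the conditional probability of $Y_e$. When we average over the two values of $Y_e$, the terms containing $u$ cancel and the two values of $\bar u$ remain. For almost every $z$, the result is
$$f(z)\big(\mathbb E[\alpha\mid\ell>z]-\mathbb E[\alpha\mid\ell\le z]\big),$$
where the expectations are also conditional on the data, and the expression is zero if $F(z)\in\{0,1\}$.

By Mecke's formula for Poisson processes [LP17], the edge $e$ may be treated as an independent extra edge. Then $F$ does not depend on $s_e$, and
$$\mathbb E\sum_eJ_e=p\int\Lambda(dw)\,\mathbb E[\alpha\Psi],\qquad \Psi=\int_{-K}^K\Big(\frac{\mathbf 1\{\ell>z\}}{1-F(z)}-\frac{\mathbf 1\{\ell\le z\}}{F(z)}\Big)dF(z).$$
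The variable $U=F(\ell)$ is uniform, and $|\Psi|\le-\log(U(1-U))$. The same calculation with absolute values gives
$$\mathbb E\sum_e|J_e|\le p\int\Lambda(dw)\,\mathbb E\big[|\alpha|\,(2-\log(U(1-U)))\big]<\infty,$$
which justifies the interchanges.

**Step 4 (Take limits and symmetrize).** Let $K\to\infty$ and then $R\to\infty$. The posteriors converge weakly and the limiting distribution functions are continuous, so $F\to F^\pm$ uniformly a.s. Hence
$$\Psi\to\Psi^\pm:=\log\frac{F^\pm(\ell)}{1-F^\pm(\ell)}.$$
Since $\alpha$ is Gaussian and $U$ is uniform, $\alpha\Psi$ is bounded in $L^2$, uniformly in $w,K,R$. Therefore (3) gives
$$d=tV^\pm+p\int\Lambda(dw)\,\mathbb E[(a_1\cdot u^{(1)})\Psi^\pm].$$

In the limit, all $k$ vertices of the edge play the same role. The measure $\Lambda$ is symmetric, and the integrand is unchanged by $a\mapsto-a$. We may thus replace $a_1\cdot u^{(1)}$ by the average $\ell/k$. As a martingale limit, $F^\pm$ is a conditional distribution function of $\ell$. For a continuous distribution function with finite second moment,
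$$\int z\log\frac{F}{1-F}\,dF=-\int z\,d\big(h_2(F)\big)=\int h_2(F)\,dz.$$
This proves (2).

**Step 5 (Compare).** Jensen's inequality gives $V^+\le V^-$ and $\mathcal E^+\le\mathcal E^-$. By (2), both are equalities. ∎

Rescaling $(s,u)$ to $(ps,pu)$ shows how $V$ depends on the retention probability:
$$V^{(p)}(t)=p^{-2}\,V^{(1)}(t/p^2).\tag{4}$$
Next we show that the error stays bounded however heavy the blurring is.

**Proposition 2.4.** For $p=1$, the constant $\kappa:=\sup_{t>0}V(t)$ is positive and finite.

*Proof.* Positivity follows from Step 1 above. Let $A_x=\int a_1a_1^{\mathsf T}d\Lambda_x$. By (A2) and compactness of $S$ and the unit sphere, $\Theta=\operatorname{ess\,sup}_x\operatorname{tr}A_x^{-1}$ is finite.

Thin the root edges in a nested way, keeping each with probability $2^{-j}$ at level $j$ and leaving the subtrees intact. Let $\hat u^j$ be the conditional mean of $u_o$ given the tree and signs at level $j$. Let $\sigma_j^2$ be the essential supremum, over the root label, of its mean square error. Then $\sigma_0\le\sigma_1\le\dots\le\sqrt{d/t}$.

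The edges present at level $j$ but not $j+1$ form an independent Poisson process, with intensity factor $\lambda=2^{-j-1}$. For such an edge, form $\hat\ell_e$ from $\ell_e$ by replacing $u_o$ with $\hat u^{j+1}$ and each child's displacement with its conditional mean given its own subtree. Consider the estimator
$$\hat u^{j+1}+\lambda^{-1}A_x^{-1}\sum_ea_1(w_e)\big(\mathbf 1\{s_e+\ell_e>0\}-\mathbf 1\{s_e+\hat\ell_e>0\}\big).$$
Integrating over $s_e$ shows that its mean given $(x,u_o,\hat u^{j+1})$ is $u_o$. By the variance formula for Poisson sums, its mean square error given $x$ is
$$\lambda^{-1}\int|A_x^{-1}a_1|^2\,\mathbb E|\ell-\hat\ell|\,d\Lambda_x\le2^{j+1}\Theta\,\sigma_{j+1}.$$
Here we used that $|a|=1$ and that the $k$ errors are independent and centered. Thus $\sigma_j^2\le2^{j+1}\Theta\sigma_{j+1}$. Iterating gives $\sigma_0\le\prod_{j\ge0}(2^{j+1}\Theta)^{2^{-j-1}}=4\Theta$, for every $t$. ∎

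### 2.3 From the tree to the sample

A *window* is a set $D=\mathcal K\times[-K,K]$, where $\mathcal K$ is a compact, permutation-invariant set of regular points in $(S^\circ)^k$ whose boundary in $W$ is $\Lambda$-null. We use a fixed increasing sequence of windows whose relative interiors exhaust all possible marks.

A tuple is *$D$-active* if $Z_e=w+s\,a(w)/N$ for some $(w,s)\in D$. For large $n$ these marks are unique. A tuple is *misread* if $Y_e\ne\chi(Z_e)$.

**Lemma 2.5.**

1. $H(Y_e\mid Z_e)\le C/(N\sqrt t)$, with $C$ independent of $t$.
2. Fix $t$. As $D$ grows, $\limsup_nN\,\mathbb P(e\text{ is misread and not }D\text{-active})\to0$. The same holds with this probability replaced by the contribution of the event $\{e\text{ is not }D\text{-active}\}$ to $H(Y_e\mid Z_e)$.
3. For fixed $D$, the number of $D$-active tuples containing a given index has bounded second moment.

Given windows $D_0\subset\dots\subset D_{R-1}$, explore outward from index $1$. At each index of depth $j<R$, add all retained $D_j$-active tuples containing it. Call the resulting marked hypergraph $B_n$, with labels $Z_i$, and call its indices of depth less than $R$ *inner*. The same exploration in $T$ gives an a.s. finite hypertree $B$.

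**Lemma 2.6.** $B_n$ is a hypertree with probability tending to one, and it converges in distribution to $B$, together with its labels and marks.

Both lemmas are proved in Appendix A. They allow us to disregard everything outside $B_n$ once the positions there are revealed.

**Lemma 2.7.** Given $t$, $R$, $\eta>0$ and a window $D$, there are windows $D\subset D_0\subset\dots\subset D_{R-1}$ with the following property. For large $n$, with probability at least $1-\eta$, the retained entries outside $B_n$ equal a fixed function of $Z$ and the non-inner $u_i$.

*Proof.* A tuple with no inner index can be computed exactly. For any other tuple outside $B_n$, guess $\chi(Z_e)$. A wrong guess requires an index of some depth $j<R$ to be *$j$-bad*, meaning that it lies in a misread tuple which is not $D_j$-active.

By Lemma 2.5, the probability $\beta_j$ that a given index is $j$-bad is small for large $D_j$ and $n$. This handles $j=0$. For $j\ge1$, consider balls in the hypergraph of retained $D_{j-1}$-active tuples. Exchangeability and double counting give, for any $L$,
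$$\mathbb P\big(\mathrm{Ball}_j(1)\text{ contains a }j\text{-bad index}\big)\le\mathbb P\big(|\mathrm{Ball}_{2j}(1)|>L\big)+L\beta_j.$$
The size of the larger ball is tight by Lemma 2.6. Choose $L$ and then $D_j$ to make the right side at most $\eta/R$, and continue by induction. ∎

**Theorem 2.8.** For every $t>0$ and $p\in(0,1]$, we have $V_n(t)\to V(t)$.

*Proof.* Let $\mathcal A_n^-=\sigma(Z,\,Y_e:e\in B_n)$, and obtain $\mathcal A_n^+$ by adding all non-inner $u_i$.

**Step 1 (Identify the local model).** Given $Z$, the hypergraph $B_n$ is determined. The $u_i$ are conditionally independent, with densities proportional to $\rho(Z_i+u/N)e^{-t|u|^2/2}$. For bounded $u_e$, an active tuple reports the sign of $s_e+a(w_e)\cdot u_e+O(1/N)$.

Consequently, whenever the labels and marks of $B_n$ converge, the conditional law of its displacements and signs converges in total variation to that of the tree model. Since $\mathbb E|u_1|^4$ is bounded, Lemma 2.6 shows that the mean square errors given $\mathcal A_n^\pm$ converge to the corresponding errors on $B$.

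**Step 2 (Upper bound).** We have $\mathcal A_n^-\subset\sigma(G_n^p,Z)$. As the windows grow, the limiting error given $\mathcal A_n^-$ decreases to $V_R^-$, by martingale convergence. So $\limsup_nV_n(t)\le V_R^-$.

**Step 3 (Lower bound).** The limiting error given $\mathcal A_n^+$ is at least $V_R^+$, since the corresponding data on $B$ are $\mathcal G_R^+$-measurable. Choose the windows by Lemma 2.7, and truncate the estimator $\mathbb E[u_1\mid G_n^p,Z]$ at norm $\eta^{-1/4}$. Evaluating it on the guessed table gives an $\mathcal A_n^+$-measurable estimator. The truncation and the substitution each change it by at most $C_t\eta^{1/4}$ in $L^2$. Letting $\eta\to0$ gives $\liminf_nV_n(t)\ge V_R^+$.

Now let $R\to\infty$ and apply Theorem 2.3. ∎

## 3 Global convergence of resolution

In the statements of this section, $V$ is the function of Theorem 2.3 with $p=1$.

**Theorem 3.1 (Stirling formula).** For an admissible rule, the limit
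$$c=h(\mu)+\lim_{t\to\infty}\Big(\frac d2\log\frac t{2\pi e}-\frac12\int_0^tV(s)\,ds\Big)$$
exists and is finite, and
$$\frac{-\log P_n-(k-1)d\,n\log n}{n}\xrightarrow{L^1}c.$$
Moreover, for each $p\in(0,1]$,
$$H(G_n^p)=(k-1)d\,n\log n+(c+d\log p)\,n+o(n).\tag{5}$$

We first show that heavily blurred positions add little to the table.

**Lemma 3.2.** For each $p$, $\ \lim_{t\downarrow0}\limsup_n\frac1nI(X;Z\mid G_n^p)=0$, where $X=(X_i)_{i\le n}$.

*Proof.* Write $G=G_n^p$. Take $t\le1$ and $A=\{1,\dots,m\}$ with $m=\lceil\varepsilon n\rceil$. Then
$$I(X;Z\mid G)=I(X;Z\mid G,X_A)+I(X_A;Z,G)-I(X_A;G).$$
The Gaussian channel bound and Lemma 2.2 give
$$I(X;Z\mid G,X_A)\le\frac{tN^2}2\sum_{i>m}\mathbb E\big|X_i-\mathbb E[X_i\mid G,X_A]\big|^2\le Cnt\,\varepsilon^{-2(k-1)}.\tag{6}$$

The second term increases with $t$, so we may bound it at $t=1$. By independence of the $X_i$ and Lemma 2.5,
$$I(X_A;Z,G)\le\sum_{i\le m}I(X_i;Z,G\mid X_{-i})\le m\Big(I(X_1;Z_1)+\sum_{e\ni1}H(Y_e\mid Z_e)\Big)\le m(d\log N+C).$$

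Gaussians maximize entropy for a given mean square. So the chain rule and Lemma 2.2 give
$$I(X_A;G)\ge\sum_{j\le m}\big((k-1)d\log j-C\big)\ge m\big(d\log N+(k-1)d\log\varepsilon-C\big).$$
Thus $\limsup_n\frac1nI(X;Z\mid G)\le Ct\varepsilon^{-2(k-1)}+C\varepsilon\log(e/\varepsilon)$. Let $t\to0$ and then $\varepsilon\to0$. ∎

*Proof of Theorem 3.1.*

**Step 1 (The mean).** Since $G=G_n^p$ is a function of $X$,
$$H(G)=I(X;Z)-I(X;Z\mid G)+H(G\mid Z).$$
The density $\rho$ is bounded with compact support, so $h(Z_1)\to h(\mu)$, and
$$\tfrac1nI(X;Z)=d\log N+h(\mu)+\tfrac d2\log\tfrac t{2\pi e}+o(1).$$

In a Gaussian channel, the derivative of the mutual information with respect to the signal-to-noise ratio is half the minimum mean square error [GSV05]. Therefore
$$\tfrac1nI(X;Z\mid G)=\tfrac12\int_0^tV_n(s)\,ds\to\tfrac12\int_0^tV^{(p)}(s)\,ds.$$
The convergence follows from Theorem 2.8, the bound $V_n(s)\le d/s$ away from zero, and Lemma 3.2 near zero.

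Finally, $0\le H(G\mid Z)\le Cn/\sqrt t$ by Lemma 2.5. So every limit point of $H(G)/n-d\log N$ lies within $C/\sqrt t$ of
$$h(\mu)+\tfrac d2\log\tfrac t{2\pi e}-\tfrac12\int_0^tV^{(p)}(s)\,ds.$$
Letting $t\to\infty$ shows that both quantities converge to the same finite limit. The scaling relation (4) then gives (5).

**Step 2 (Concentration).** Let $p=1$, and write $\mathsf p$ for densities of $Z$. By Bayes' formula,
$$-\log P_n=\log\frac{\mathsf p(Z\mid X)}{\mathsf p(Z)}-\log\frac{\mathsf p(Z\mid X)}{\mathsf p(Z\mid G)}-\log\mathbb P(G\mid Z).$$
The first term is a sum of $n$ iid variables of bounded variance.

Call the second logarithm $J$. Since $\mathbb Ee^{-J}\le1$, we have $\mathbb E|J|\le\mathbb EJ+2=I(X;Z\mid G)+2$. By Lemma 3.2, this is an arbitrarily small multiple of $n$ when $t$ is small.

For the last term, fix $t$ and let $G^D$ consist of the $D$-active entries. Replacing $G$ by $G^D$ decreases this term by a nonnegative variable with mean $H(G\mid G^D,Z)$. By Lemma 2.5, that mean is an arbitrarily small multiple of $n$ when $D$ is large.

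It remains to treat $\phi=-\log\mathbb P(G^D\mid Z)$, a function of the independent pairs $(X_i,u_i)$. Omitting the tuples containing $i$ gives a variable $\phi_i$ which does not depend on the $i$th pair. Let $\Delta_i$ count the active tuples containing $i$. Then $\phi-\phi_i$ is the conditional self-information of a variable with at most $|\Sigma|^{\Delta_i}$ values, so
$$\mathbb E(\phi-\phi_i)^2\le C\,\mathbb E(1+\Delta_i)^2\le C_D.$$
The Efron–Stein inequality gives $\operatorname{Var}\phi\le C_Dn$. Let $n\to\infty$, then let $D$ grow, and then let $t\to0$. We obtain $\mathbb E|\log P_n+H(G_n)|=o(n)$. ∎

**Remark 3.3.** By the usual typical-set argument, for each fixed $\delta\in(0,1)$ the smallest number of tables with total probability at least $\delta$ is $n^{(k-1)dn}e^{cn+o(n)}$. We do not have a closed form for $c$, and we have not proved almost sure convergence.

Although $c$ depends on the rule and the density, the uncertainty in a single comparison does not.

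**Theorem 3.4 (Universal law for a missing comparison).** For an admissible rule,
$$H(Y_e\mid Y_{-e})=\frac{k!\,d+o(1)}{n^{k-1}}.$$
Equivalently, $\sum_eH(Y_e\mid Y_{-e})=(d+o(1))n$.

*Proof.* Let $Q_n=\frac1n\sum_eH(Y_e\mid Y_{-e})=\frac1k\sum_{e\ni1}H(Y_e\mid Y_{-e})$.

**Step 1 (Upper bound).** The chain rule over the deleted entries gives $H(G_n)-H(G_n^p)\ge(1-p)nQ_n$. By (5), $\limsup_nQ_n\le-d\log p/(1-p)$. Let $p\uparrow1$.

**Step 2 (Lower bound).** Set $p=1$, fix $t,R,D,\eta$, and choose windows by Lemma 2.7. Condition on $Z$, and keep only the $D$-active tuples containing $1$. Both operations decrease the sum defining $Q_n$.

For each remaining $e$, let $\mathcal A^+_{n,e}$ be $\mathcal A_n^+$ with the generator $Y_e$ omitted. Outside an event of conditional probability $\eta(Z)$, where $\mathbb E\eta(Z)\le\eta$, the entries $Y_{-e}$ agree with an $\mathcal A^+_{n,e}$-measurable guess. Conditioning on the indicator of that event shows that, given $Z$,
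$$H(Y_e\mid Y_{-e})\ge H(Y_e\mid\mathcal A^+_{n,e})-h_2(\eta(Z))-\eta(Z)\log|\Sigma|.$$
By Lemma 2.5(3) and Cauchy–Schwarz, the expected sum of these errors tends to zero with $\eta$, uniformly in $n$.

Now pass to the tree as in Theorem 2.8, using Fatou's lemma. Enlarge the conditioning to all the generators of $\mathcal G_R^+$ except $Y_e$, and apply Mecke's formula. This gives
$$\liminf_nQ_n\ge\frac1k\int_D\mathbb E\,h_2(F_R(-s))\,\Lambda(dw)\,ds,$$
where $F_R$ is formed from $\pi_R^+$ at the root and $\pi_{R-1}^+$ at the other vertices. Let $R\to\infty$ and then let $D$ grow. By (2),
$$\liminf_nQ_n\ge\mathcal E(t)/k=d-tV(t)\ge d-t\kappa.$$
Let $t\to0$. ∎

For $k=2$, the entropy is asymptotically $2d/n$. This is twice the value $d/n$ in Amari's law [Ama93] for learning $d$ parameters from $n$ noiseless examples with known inputs. Example 1.2 shows that Theorem 3.4 fails for some inadmissible rules.

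We finish with the error in locating a sample. For $0<\varepsilon<1$, put
$$\mathcal L_n(\varepsilon)=\mathbb E\,\big|X_n-\mathbb E[X_n\mid G_n,X_1,\dots,X_{\lfloor\varepsilon n\rfloor}]\big|^2.$$

**Theorem 3.5 (Limiting resolution).** For an admissible rule, with $\kappa\in(0,\infty)$ as in Proposition 2.4,
$$\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \big|n^{2(k-1)}\mathcal L_n(\varepsilon)-\kappa\big|=0.$$

*Proof.* For the lower bound, reveal $Z$ as well and explore from index $n$. Once the windows are fixed, the number of inner indices is tight. By exchangeability, the probability that one of them has a revealed position tends to zero with $\varepsilon$. Off this event, the revealed positions can be computed from $\mathcal A_n^+$. Step 3 of Theorem 2.8 therefore gives
$$\liminf_{\varepsilon\downarrow0}\liminf_nN^2\mathcal L_n(\varepsilon)\ge V_R^+.$$
Take the supremum over $R$ and $t$.

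For the upper bound, fix $\varepsilon$ and apply (6) with $\varepsilon/2$. By the chain rule, there is $j\in(\varepsilon n/2,\varepsilon n]$ such that $I(X_j;Z\mid\mathcal C)\le C_\varepsilon t$, where $\mathcal C=\sigma(G_n,X_1,\dots,X_{j-1})$. Put
$$\xi=N\big(X_j-\mathbb E[X_j\mid\mathcal C]\big),\qquad g=\mathbb E[\xi\mid\mathcal C,Z].$$
Lemma 2.2 gives $\mathbb E|g|^4\le\mathbb E|\xi|^4\le C_\varepsilon$.

By Pinsker's inequality, the joint law of $\xi$, $Z$ and the data in $\mathcal C$ is within $C_\varepsilon\sqrt t$ in total variation of the law making $\xi$ and $Z$ conditionally independent given $\mathcal C$. Under the latter law, $\xi\cdot g$ has mean zero. Cauchy–Schwarz now gives $\mathbb E|g|^2=\mathbb E[\xi\cdot g]\le C_\varepsilon t^{1/4}$. By exchangeability,
$$N^2\mathcal L_n(\varepsilon)\le\mathbb E|\xi|^2=\mathbb E|\xi-g|^2+\mathbb E|g|^2\le V_n(t)+C_\varepsilon t^{1/4}.$$
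Let $n\to\infty$ and then $t\to0$. ∎

## 4 Applications

In this section $d\ge2$, $S$ is a convex body, and $\mu$ has a continuous positive density on $S$.

### 4.1 Random geometric graphs

Let $G_n$ be the graph joining samples at distance at most $r$, where $r>0$ is fixed.

**Corollary 4.1.** If $r$ is smaller than the circumradius of $S$, then Theorems 3.1, 3.4 and 3.5 hold with $k=2$. In particular,
$$H(G_n)=dn\log n+cn+o(n),$$
and one adjacency has entropy $(2d+o(1))/n$ given all the others.

*Proof.* The wall is $\{|x-y|=r\}$, and all of its points are regular. For each $x\in S$, some point of $S$ is farther than $r$ from $x$. Thus $W_x$ is a nonempty open subset of a sphere. The directions $x-y$ then span $\mathbb R^d$ and satisfy (A3). Spheres with different centers share no open subset, which gives the second part of (A2). ∎

For the unit cube and $r<\sqrt d/2$, this includes the first-order asymptotics conjectured in [VCB26]. On the torus, we can also identify the dependence on the radius.

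**Corollary 4.2.** For uniform samples on $\mathbb R^d/\mathbb Z^d$ with $d\ge2$ and fixed $0<r<1/2$,
$$H(G_n)=dn\log(nr^{d-1})+c_d\,n+o(n),$$
where $c_d$ depends only on $d$.

*Proof.* Represent the torus by $[0,1]^d$. Only finitely many translates matter, so the rule can be taken semialgebraic. It satisfies Definition 2.1, except that identified boundary points are not separated. Separation was used only in Lemma 2.2, whose proof applies with the torus distance.

In that lemma, write $X_{m+1}=X'+\xi+b$, where $|\xi|$ is the torus distance and $b\in\{-1,0,1\}^d$. Since $\mathbb P(b\ne0)\to0$, we have $H(b)\to0$. In both uses of Lemma 2.2 within Lemma 3.2, conditioning on $X'$ costs nothing, and conditioning on $b$ costs at most $H(b)$ per sample. So Lemma 3.2 and Theorem 3.1 remain valid.

The tree has normals $(\theta,-\theta)/\sqrt2$ with $\theta$ uniform, and an edge intensity proportional to $r^{d-1}$ which does not depend on the labels. The scaling (4) gives $c=c_d+d\log r^{d-1}$. ∎

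### 4.2 Order types and ordinal data

The labeled *order type* of the sample records the orientation of every $d+1$ points. The *triplet data* record whether $|X_i-X_j|<|X_i-X_l|$, for all distinct $i,j,l$.

**Corollary 4.3.** Theorems 3.1, 3.4 and 3.5 hold for order types with $k=d+1$, and for triplet data with $k=3$. Their entropies are, respectively,
$$d^2n\log n+cn+o(n)\qquad\text{and}\qquad2d\,n\log n+c'n+o(n).$$
In the plane, the orientation of one triangle has entropy $(12+o(1))/n^2$ given all the other orientations.

*Proof.* In both cases $k\ge3$, so only (A1) and (A2) need checking.

For order types, the wall is the zero set of a determinant. A wall point is regular when every $d$ of its points are affinely independent, which holds almost everywhere. The hyperplanes through $x$ that meet $S^\circ$ have a nonempty open set of normals. Any two points of $S$ are separated by a hyperplane meeting $S^\circ$. This gives (A2).

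For triplet data, let $\chi$ record the signs of $|x_1-x_2|^2-|x_1-x_3|^2$ and its permutations. The gradient blocks of this polynomial are nonzero multiples of $x_3-x_2$, $x_2-x_1$ and $x_3-x_1$. Triples with a repeated point and equilateral triples have codimension at least two, so (A1) holds. Differences of nearby points on an open piece of a sphere about $x$ span $\mathbb R^d$. Finally, generic interior points near $x$ and $x'$ separate $x$ from $x'$. This gives (A2). ∎

For triplet data, Theorem 3.5 gives root mean square error asymptotic to $\sqrt\kappa\,n^{-2}$ in the stated double limit. This is the scale suggested by the experiments in [EJ19], which concern the different problem of worst-case error over all consistent configurations.

## A Proofs of Lemmas 2.2, 2.5 and 2.6

*Proof of Lemma 2.2.* We may assume that $m$ is large. Put $M=m^{k-1}$. Write $x\sim x'$ if $x$ and $x'$ have the same retained comparisons with $X_1,\dots,X_m$.

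**Step 1 (Separating sets).** We claim that for distinct $x,x'\in S$ with $r=|x-x'|$, there is $E\subset S^{k-1}$ such that:

- $\chi(x,y)\ne\chi(x',y)$ for $y\in E$;
- $\mu^{\otimes(k-1)}(E)\ge r/C$;
- every section of $E$ in a single block has $\mu$-measure at most $Cr$.

For $r$ bounded below, this follows from the second part of (A2) and compactness. For small $r$, compactness lets us assume that $x$ is near a fixed $x^0$ and that $(x'-x)/r$ is near a fixed unit vector $v$. Choose a regular point $(x^0,y^0)$ with $y^0\in W_{x^0}$ and $a_1\cdot v\ne0$. A suitably signed local defining function $\Phi$ of the wall satisfies $\Phi(x',y)-\Phi(x,y)\ge br$, for some $b>0$ and all $y$ in a small ball about $y^0$. Let $E$ be the part of this ball where $-br<\Phi(x,y)<0$. Both measure bounds hold because every block of $\nabla\Phi$ is nonzero.

**Step 2 (One pair).** Split the $m$ samples into a fixed number of nearly equal groups. In one group, count the increasing $(k-1)$-tuples which lie in $E$ and whose comparison is retained. The mean is of order $Mr$. By the section bound, the variance is at most $C(Mr+m^{2k-3}r^2)$. For $Mr\ge1$, Chebyshev's inequality bounds the probability of a zero count by
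$$\frac C{Mr}+\frac Cm\le C(Mr)^{-1/(k-1)}.$$
The groups are independent. So for every $\gamma>0$ we have $\mathbb P(x\sim x')\le C_\gamma(Mr)^{-\gamma}$.

**Step 3 (The cell).** The cells of $\sim$ are determined by $O(M)$ polynomials of bounded degree in $d$ variables. By [War68], at most $CM^d$ of them have positive measure. Given the cells, $(X_{m+1},X')$ has density $\mathbf 1\{x\sim x'\}/\mu(\text{cell of }x)$ with respect to $\mu\otimes\mu$. Treating cells of measure less than $\theta$ separately gives
$$\mathbb P(r<|X_{m+1}-X'|\le2r)\le CM^d\theta+C_\gamma\theta^{-1}r^d(Mr)^{-\gamma}.$$
The best $\theta$ gives $C_\gamma(Mr)^{(d-\gamma)/2}$. Take $\gamma>d+2q$, multiply by $(2r)^q$, and sum over $r=2^j/M$ with $j\ge0$. ∎

*Proof of Lemma 2.5.*

**(1)** If $e$ is misread, then the segment from $X_e$ to $Z_e$ meets $W$. Put $\sigma=1/(N\sqrt t)$, and let $E_j$ be the event that $\operatorname{dist}(Z_e,W)\in[j\sigma,(j+1)\sigma)$. Conditioning on $u_e$ and using (1), we get
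$$\mathbb P(E_j)\le C(j+1)\sigma,\qquad\mathbb P(E_j,\ e\text{ misread})\le C\sigma e^{-j^2/4}.$$
By Fano's inequality, the entropy of $Y_e$ given $Z_e=z$ is at most $C\,\mathbb P(e\text{ misread}\mid Z_e=z)^{1/2}$. So by Cauchy–Schwarz, an event $E\in\sigma(Z_e)$ contributes at most
$$C\sum_{j\ge0}\big(\mathbb P(E_j)\,\mathbb P(E_j\cap E,\ e\text{ misread})\big)^{1/2}\tag{7}$$
to $H(Y_e\mid Z_e)$. Taking $E$ to be the whole space proves the claim.

**(2)** Let $\mathcal K'$ be a compact subset of the relative interior of $\mathcal K$. If $|u_e|\le K$ and the segment meets $\mathcal K'$, then $e$ is $D$-active for large $n$. By (1), misreading with $|u_e|>K$ has probability at most $C\,\mathbb E[|u_e|;|u_e|>K]/N$.

In the remaining case, the segment meets the set $W_n$ of points of $W\setminus\mathcal K'$ within $K/N$ of $S^k$. Sweeping $W_n$ along a vector $v$ covers volume at most $|v|\,\mathcal H^{kd-1}(W_n)$. So this case has probability at most $C_t\mathcal H^{kd-1}(W_n)/N$. As $n\to\infty$, the measure of $W_n$ tends to that of $(W\cap S^k)\setminus\mathcal K'$. By (A1), this is arbitrarily small for large $D$ and $\mathcal K'$. The entropy statement follows from (7) by dominated convergence.

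**(3)** Cover $\mathcal K$ by finitely many small boxes, on each of which a defining function has a partial derivative bounded away from zero in every block. The density of $Z_i$ is bounded. Hence, for any $i\in e$ and any values of the other blocks,
$$\mathbb P\big(e\text{ is }D\text{-active}\mid Z_{e\setminus\{i\}}\big)\le C_D/N.\tag{8}$$
Two distinct tuples are therefore both active with probability at most $C_D^2/N^2$. At most $N$ tuples contain a given index, and the claim follows. ∎

*Proof of Lemma 2.6.*

**Step 1 (No accidental edges).** We show that a.s. the labels of $k$ distinct vertices of $T$ lie off $W$, unless these vertices form an edge. Fix a finite hypertree shape, and give its labels the measure $\mu(dx_o)\prod_e\Lambda_{x_e}(dy_e)$, where $x_e$ is the label of the parent in $e$. By the symmetry of $\Lambda$, this measure does not depend on the choice of root. Since $W$ is Lebesgue-null, it suffices to show that any set $A$ of at most $k$ vertices, other than an edge, has absolutely continuous labels.

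Suppose $k\ge3$. For a proper subset of an edge, this is the submersion property. Otherwise, the smallest subtree containing $A$ has two leaf edges, and each has a vertex of $A$ among the $k-1$ vertices belonging to it alone. Since $2(k-1)>k$, one of these edges has at most $k-2$ such vertices in $A$. Their labels are absolutely continuous given the labels in the other edges, because an unused block of the normal is nonzero. Remove them from $A$ and apply induction.

Suppose $k=2$, and consider a path with labels $x,y,z$. By (A3), the two normal blocks at $y$ are almost everywhere linearly independent. At such points the projection onto $(x,z)$ is a submersion, so $(x,z)$ is absolutely continuous. Further steps along a path preserve absolute continuity, since both marginals of $\Lambda$ are absolutely continuous.

**Step 2 (One edge).** The density of $Z_i$ is bounded and converges to $\rho$ locally uniformly on $S^\circ$. Suppose $z_n\to x\in S^\circ$, and that $\Lambda_x$ gives no mass to the boundary of $\mathcal K$, as is true for a.e. $x$. Apply the coarea formula to the signed distance from $W$. It shows that the measure
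$$\binom n{k-1}\,\mathbb P\big((z_n,Z_2,\dots,Z_k)\text{ is }D\text{-active with marks in }\cdot\,\big)$$
converges weakly to the restriction of $\Lambda_x(dy)\,ds$ to $D$.

**Step 3 (No further edges).** Place a finite shape $\tau$ on specified indices. Condition on their positions $Z_v$, and suppose these converge to labels satisfying Steps 1 and 2. For an inner vertex $v$, let $\lambda_v$ be the mass that $p\Lambda_{x_v}(dy)ds$ gives to its window. There are three kinds of further tuple to exclude.

- Tuples within $\tau$ are eventually inactive, by Step 1.
- There are $O(n^{k-2})$ tuples with at least two indices in $\tau$ and at least one outside. By (8), with probability tending to one, none is active.
- For each set $J$ of $k-1$ outside indices, let $\xi_J$ indicate that $\{v\}\cup J$ is retained and active for some inner $v$, in the window of $v$.

Each $\xi_J$ has mean $O(1/N)$ and is independent of the family indexed by sets disjoint from $J$. For $J\ne J'$, (8) gives $\mathbb E\xi_J\xi_{J'}=O(N^{-2})$. There are $O(N^2/n)$ intersecting pairs. The Chen–Stein bound [AGG89] controls the error in the Poisson approximation by the sum of $\mathbb E\xi_J\mathbb E\xi_{J'}$ over intersecting pairs, plus the sum of $\mathbb E\xi_J\xi_{J'}$ over distinct intersecting pairs. Hence
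$$\mathbb P(\text{all }\xi_J=0)=\exp\Big(-\sum_J\mathbb E\xi_J\Big)+o(1)\ge\exp\Big(-\sum_v\lambda_v\Big)-o(1),$$
where the inequality uses Step 2 and a union bound over $v$.

**Step 4 (Conclusion).** Order the child edges at each vertex, and the children in each edge, uniformly at random. Let $n_v$ be the number of child edges of $v$ in $\tau$. Let $\phi\ge0$ be a bounded continuous function of the labels and marks. Sum over the choices of indices, and apply Step 2 to successive edges together with Step 3. Fatou's lemma gives
$$\liminf_n\mathbb E[\phi(B_n);B_n\cong\tau]\ge\int\phi\;\prod_{v\text{ inner}}\frac{e^{-\lambda_v}}{n_v!}\;\mu(dx_o)\prod_ep\,\Lambda_{x_e}(dy_e)\,ds_e,$$
with each edge restricted to its window. The right side equals $\mathbb E[\phi(B);B\cong\tau]$.

Since $B$ is a.s. finite, summing over $\tau$ with $\phi=1$ shows that $B_n$ is a hypertree with probability tending to one. Applying the summed inequality to both $\phi$ and $\|\phi\|_\infty-\phi$ gives convergence in distribution. ∎
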